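# JOINT NORMAL APPROXIMATION FOR A GROWING NUMBER OF VERTEX STRENGTHS IN UNDIRECTED RANDOM GRAPH MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In random graph models with independent edges and one strength parameter for each of $n$ vertices, any fixed number of coordinates of the moment estimator are known to be asymptotically normal. We let the number $k$ of coordinates be arbitrary. Under a smoothness condition on the edge mean and a Bernstein condition on the edges, we bound the error of the joint normal approximation over all convex sets by $C\varepsilon_n\sqrt k$. The explicit quantity $\varepsilon_n$ must be at most a small multiple of $(\log n)^{-1/2}$. When each coordinate has skewness of order $\varepsilon_n$, we prove a matching lower bound that holds against every Gaussian law. In the Poisson, exponential and geometric models with parameters in a fixed compact range, joint normality therefore holds if and only if $k=o(n)$. In the β-model with edge probabilities of a common order $p_n\gg(\log n)/n$ and at most a constant below $1/2$, it holds if and only if $k=o(np_n)$.

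*Key words and phrases:* Berry–Esseen bound, β-model, convex sets, increasing dimension, moment estimator, weighted networks.

## 1. Introduction

Vertices of a network usually differ in their tendency to form connections, and a common way to describe this is to give each vertex its own strength. Comparing or ranking a large group of vertices then calls for the joint distribution of many estimated strengths.

For binary edges the basic example is the β-model. Chatterjee, Diaconis, and Sly (2011) showed that its maximum likelihood estimator (MLE) is uniformly consistent, and Yan and Xu (2013) obtained a central limit theorem for finitely many coordinates. For sparse networks, Shao et al. (2021) gave error bounds and high-dimensional normality results for an $\ell_2$-penalized estimator. Feng et al. (2026) proved normality of finitely many coordinates of a cycle counting estimator under weak conditions. Particular statistics of growing dimension have also been treated. Yan et al. (2023) studied likelihood ratios, and Chang et al. (2024) developed simultaneous inference for a different moment estimator.

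For weighted edges, Hillar and Wibisono (2013) and Yan, Zhao, and Qin (2015) analyzed maximum entropy models. Yan, Qin, and Wang (2016) put the binary and weighted models into one framework. Their Theorem 1 gives uniform consistency of the degree-based moment estimator, and asymptotic normality of its first $k$ coordinates for fixed $k$. Wang, Zhang, and Yan (2022) extended the theory to covariates, again with $k$ fixed.

That theorem does not say how accurate the normal approximation is, or how large $k$ may be. To our knowledge, neither question has been settled for general convex regions, even in the β-model. We answer both under conditions (H1)–(H3) and (2.2) below, with an additional skewness condition for the matching lower bound. The error is at most of order $\varepsilon_n\sqrt k$, and under the skewness condition no other centering or covariance matrix improves this order. In the standard models with bounded parameters, $\varepsilon_n\asymp n^{-1/2}$.

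Linearization does not give this rate. With bounded parameters, the fourth-moment bound of Fang and Koike (2020) gives an error $k^{3/4}n^{-1/2}$, up to a logarithm, for the linear part of the estimator. The dimension-free third-moment bounds of Ling (2026) and Zhilova (2026) give $kn^{-1/2}$. Whichever bound is used for the linear part, the quadratic part has length of order $(k/n)^{1/2}$. A convex set can have Gaussian perimeter of order $k^{1/4}$, so treating that part as a remainder costs $k^{3/4}n^{-1/2}$. We therefore keep it inside the normal approximation.

Section 2 states the upper and lower bounds. Section 3 specializes them to the models of Yan, Qin, and Wang (2016), and Section 4 discusses their limits. All proofs are in the appendices.

## 2. Main Results

We first state an inequality for quadratically perturbed sums, and then the two theorems on the moment estimator.

### 2.1. Notation and preliminaries

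We write $|x|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm. For matrices and tensors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Hilbert–Schmidt norm and inner product. The tensor of $r$th derivatives of $f$ is $\nabla^rf$. Outside Section 3, the constants $c$, $C$ and those in $O(\cdot)$ are absolute unless a subscript shows otherwise.

For a nonempty $K\subset\{1,\dots,n\}$, put $k=|K|$ and $x_K=(x_i)_{i\in K}$. Let $N$ be standard normal in $\mathbb R^k$, and let $\Phi$ be the univariate normal distribution function. The convex distance between random vectors is
$$\rho(X,Y)=\sup\{|\mathbb P(X\in\mathcal C)-\mathbb P(Y\in\mathcal C)|:\ \mathcal C\subset\mathbb R^k\text{ convex and Borel}\}.$$

A symmetric $n\times n$ matrix is in $\mathcal L_n(m,M)$ if its off-diagonal entries lie in $[m,M]$, where $m>0$, and each diagonal entry is the sum of the other entries in its row.

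### 2.2. Asymptotic results

Let $n\ge4$. The edge weights $a_{ij}=a_{ji}$, $i<j$, are independent, and
$$\mathbb Ea_{ij}=\mu(\theta_{ij}),\qquad \theta_{ij}=\alpha_i+\alpha_j .$$
The function $\mu$ is strictly increasing on an open interval $\Theta$. A decreasing $\mu$ is covered by changing the sign of $\alpha$. With $d_i=\sum_{j\ne i}a_{ij}$, the moment estimator $\widehat\alpha$ solves
$$d_i=\sum_{j\ne i}\mu(\widehat\alpha_i+\widehat\alpha_j),\qquad i=1,\dots,n.$$
There is at most one solution. Indeed, two solutions with pair sums $t_{ij}$ and $t'_{ij}$ satisfy $\sum_{i<j}\{\mu(t_{ij})-\mu(t'_{ij})\}(t_{ij}-t'_{ij})=0$, so all pair sums agree.

Let $V=(v_{ij})$ be the covariance matrix of the degrees, and let $J$ be the Jacobian of their mean. Thus $v_{ij}=\operatorname{Var}(a_{ij})$ and $J_{ij}=\mu'(\theta_{ij})$ for $i\ne j$. Put
$$\bar a_{ij}=a_{ij}-\mathbb Ea_{ij},\qquad \sigma_i=\frac{v_{ii}^{1/2}}{J_{ii}},\qquad Z_i=\frac{\widehat\alpha_i-\alpha_i}{\sigma_i},$$
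with $Z=0$ when $\widehat\alpha$ does not exist.

The following tool is proved in Appendix A.

**Proposition 1.** *Let $\varepsilon>0$, and let $L=\sum_e\xi_e$ be a finite sum of independent centered vectors in $\mathbb R^k$ such that*
$$\mathbb E|\xi_e|^8\le\varepsilon^6\,\mathbb E|\xi_e|^2\ \text{ for all }e,\qquad \|\operatorname{Cov}(L)-I\|\le\varepsilon\sqrt k .$$
*Let $Y_i=L_i+\omega_i+q_iL_i^2$, with constants $|\omega_i|,|q_i|\le\varepsilon$. Then $\rho(Y,N)\le C\varepsilon\sqrt k$.*

**Remark 1.** We claim no novelty for the linear case $\omega_i=q_i=0$. Zhilova (2026) determines optimal rates there for identically distributed summands under moment bounds. We need the quadratic terms and unequal distributions, and so give a full proof.

Our assumptions involve numbers $m$, $M$ and $\kappa\ge M^{1/2}$, all of which may depend on $n$.

**(H1)** $V,J\in\mathcal L_n(m,M)$.

**(H2)** If $i\ne j$ and $|\theta-\theta_{ij}|\le1/\kappa$, then $\theta\in\Theta$, $|\mu''(\theta)|\le\kappa J_{ij}$ and $|\mu'''(\theta)|\le\kappa^2J_{ij}$.

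**(H3)** $\mathbb E|\bar a_{ij}|^p\le\frac12p!\,\kappa^{p-2}v_{ij}$ for all $i\ne j$ and all integers $p\ge3$.

One more condition is used only when the standard errors are estimated.

**(H4)** For $i\ne j$, $v_{ij}=v(\theta_{ij})$, where $v$ is a positive function on $\Theta$ with $|v'(\theta)|\le\kappa v_{ij}$ and $|v''(\theta)|\le\kappa^2v_{ij}$ whenever $|\theta-\theta_{ij}|\le1/\kappa$.

Under (H4), let $\widehat Z$ be defined like $Z$, with $v_{ii}$ and $J_{ii}$ evaluated at $\widehat\alpha$. Set
$$\nu=\max\Big\{1,\max_i\frac{v_{ii}}{J_{ii}}\Big\},\qquad \varepsilon_n=\frac Mm\cdot\frac{\nu\kappa}{\sqrt{nm}}. \tag{2.1}$$

**Theorem 1.** *There are absolute constants $c_0,C>0$ with the following property. Assume* (H1)–(H3) *and*
$$\varepsilon_n\sqrt{\log n}\le c_0. \tag{2.2}$$

(1) *With probability at least $1-1/n$, the estimator $\widehat\alpha$ exists and $|\widehat\alpha_i-\alpha_i|\le C\sigma_i\sqrt{\log n}$ for all $i$.*

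(2) *For every $1\le k\le n$ and every set $K$ of $k$ vertices,*
$$\rho(Z_K,N)\le C\varepsilon_n\sqrt k. \tag{2.3}$$

(3) *If* (H4) *also holds, then* (2.3) *holds for $\widehat Z_K$.*

The lower bound depends on the first-order skewness of $Z_i$,
$$\gamma_i=\frac{\sum_{j\ne i}\mathbb E\bar a_{ij}^3}{v_{ii}^{3/2}}-\frac{3v_{ii}^{1/2}}{J_{ii}^2}\sum_{j\ne i}\mu''(\theta_{ij}). \tag{2.4}$$

**Theorem 2.** *Assume* (H1)–(H3) *and* (2.2). *For every set $K$ of $k$ vertices and every Gaussian vector $G$ in $\mathbb R^k$, with any mean and covariance,*
$$\rho(Z_K,G)\ge c|\gamma_K|-Ck\varepsilon_n^2. \tag{2.5}$$
*If also $|\gamma_i|\ge a\varepsilon_n$ for all $i\in K$, where $a>0$, and $n\ge n_0(a)$, then*
$$c_a\min\{1,\varepsilon_n\sqrt k\}\le\inf_G\rho(Z_K,G)\le\rho(Z_K,N)\le C\min\{1,\varepsilon_n\sqrt k\}. \tag{2.6}$$

The theorems are proved in Appendices B and C. Both rest on the expansion $Z_i=L_i+\omega_i+q_iL_i^2+R_i$, in which $L$ is linear in the edges and $R_i$ is of order $\varepsilon_n^2$ in mean square on an event of high probability.

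Conditions (H2) and (H3) take the place of the high-level conditions (C2) and (C4)–(C6) of Yan, Qin, and Wang (2016). They are not implied by those conditions, since they ask for a third derivative and exponential moments. They hold, for suitable $\kappa$, in each example of that paper.

In a natural exponential family, $\widehat\alpha$ is the MLE and $v=\mu'$. Then (H4) follows from (H2), and
$$\nu=1,\qquad\sigma_i=v_{ii}^{-1/2},\qquad\gamma_i=-2v_{ii}^{-3/2}\sum_{j\ne i}\mathbb E\bar a_{ij}^3. \tag{2.7}$$

## 3. Applications

### 3.1. Generalized beta model

Let $\mathbb P(a_{ij}=a)\propto e^{a\theta_{ij}}$ on $\{0,\dots,r-1\}$, with $r\ge2$ fixed. The derivatives of $\mu$ are cumulants of a variable with range less than $r$. Hence $\mu'\le r^2/4$, $|\mu''|\le r\mu'$ and $|\mu'''|\le r^2\mu'$. In particular, $\mu'$ changes by a factor at most $e^{1/2}$ over a distance $1/(2r)$. So (H2)–(H4) hold with $\kappa=2r$.

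If $|\theta_{ij}|\le Q_n$, we may take $m=\{2(1+e^{Q_n})\}^{-1}$ (Yan, Qin, and Wang (2016, Section 3.1)). Then $\varepsilon_n=O(e^{3Q_n/2}n^{-1/2})$.

**Corollary 1.** *If $|\theta_{ij}|\le Q_n$ and $e^{Q_n}=o((n/\log n)^{1/3})$, then, uniformly in $K$,*
$$\|\widehat\alpha-\alpha\|_\infty=O_p\Big(\sqrt{\frac{e^{Q_n}\log n}{n}}\Big),\qquad \rho(Z_K,N)+\rho(\widehat Z_K,N)=O\Big(\sqrt{\frac{ke^{3Q_n}}{n}}\Big).$$

By comparison, Corollary 2 of Yan, Qin, and Wang (2016) requires fixed $k$ and $e^{Q_n}=o(n^{1/18}/(\log n)^{1/9})$.

Now let $r=2$, and write $p_{ij}=\mathbb P(a_{ij}=1)$. Suppose that, for a constant $B>2$,
$$p_n\le p_{ij}\le\min\{Bp_n,\ \tfrac12-\tfrac1B\}\qquad(i\ne j). \tag{3.1}$$
We can take $m\asymp M\asymp p_n$, so $\varepsilon_n\asymp(np_n)^{-1/2}$. Since $\mathbb E\bar a_{ij}^3=v_{ij}(1-2p_{ij})$, (2.7) gives $|\gamma_i|\asymp\varepsilon_n$.

**Corollary 2.** *Assume* (3.1) *and $np_n\ge C_B\log n$, with $C_B$ sufficiently large. For large $n$, uniformly in $K$, both $\rho(Z_K,N)$ and $\inf_G\rho(Z_K,G)$ are of exact order*
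$$\min\Big\{1,\sqrt{\frac{k}{np_n}}\Big\}.$$
*In particular, they tend to zero if and only if $k=o(np_n)$.*

The order of the condition on $np_n$ cannot be lowered. If all $p_{ij}\le(\log n)/(2n)$, there is an isolated vertex with probability tending to one, and then the MLE does not exist.

### 3.2. Weighted graphs with continuous or discrete weights

In the maximum entropy models, $a_{ij}$ is exponential with rate $\theta_{ij}$, or geometric with $\mathbb P(a_{ij}=a)\propto e^{-a\theta_{ij}}$ for $a=0,1,\dots$. Both are natural exponential families in $-\theta_{ij}$ with positive third cumulant. Suppose the $\theta_{ij}$ stay in a fixed compact subset of $(0,\infty)$. Then (H1)–(H4) hold with constant $m$, $M$ and $\kappa$, and $|\gamma_i|\asymp\varepsilon_n\asymp n^{-1/2}$.

**Corollary 3.** *In these two models, with the $\theta_{ij}$ in a fixed compact subset of $(0,\infty)$ and $n$ large, both $\rho(Z_K,N)$ and $\inf_G\rho(Z_K,G)$ are of exact order $\sqrt{k/n}$, uniformly in $K$.*

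Taking $k=n$ shows that the full vector $\widehat\alpha$ stays at a positive convex distance from all Gaussian laws.

### 3.3. Poisson models

Let $a_{ij}$ be Poisson with mean $e^{\theta_{ij}}$, where $|\theta_{ij}|\le Q_n$. Take $m=e^{-Q_n}$ and $M=e^{Q_n}$. For $t=e^{-Q_n/2}$,
$$\mathbb Ee^{\pm t\bar a_{ij}}\le e^{v_{ij}t^2}\le1+2v_{ij}t^2 .$$
Since $|y|^p/p!\le e^y+e^{-y}-2$ for $p\ge2$, condition (H3) holds with $\kappa=8e^{Q_n/2}$. Conditions (H2) and (H4) hold with the same $\kappa$, and $\varepsilon_n=8e^{3Q_n}n^{-1/2}$. Also $\gamma_i=-2v_{ii}^{-1/2}$.

**Corollary 4.** *If $e^{Q_n}=o((n/\log n)^{1/6})$, then $\rho(Z_K,N)+\rho(\widehat Z_K,N)=O(e^{3Q_n}\sqrt{k/n})$, uniformly in $K$. If $Q_n$ is bounded, the conclusion of Corollary 3 holds.*

The corresponding result of Yan, Qin, and Wang (2016) has fixed $k$ and the exponent $1/36$ in place of $1/6$.

### 3.4. Rayleigh distribution

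Here $\mu(\theta)=\sqrt{\pi/2}\,e^{\theta/2}$ and $v(\theta)=(2-\pi/2)e^\theta$. For bounded parameters, (H1)–(H4) hold with constants. Theorem 1 then gives the error $O(\sqrt{k/n})$ for both $Z_K$ and $\widehat Z_K$.

In this model $V\ne J$, and at $\alpha=0$ one has $\sigma_i\approx0.68\,v_{ii}^{-1/2}$. The normalization $v_{ii}^{1/2}$ in Theorem 1(2) of Yan, Qin, and Wang (2016) should therefore be read under the identity $V=J$, which its proof uses. Our normalization agrees with that of Wang, Zhang, and Yan (2022).

## 4. Discussion

Under the assumptions of (2.6), $k$ estimated strengths are jointly normal exactly when $k\varepsilon_n^2\to0$. The obstruction is accumulated skewness, which a deterministic bias correction or a different covariance matrix cannot remove.

We do not claim that the power of $M/m$ in (2.1) is optimal. For fixed $k$ in sparse binary networks, the estimator of Feng et al. (2026) tolerates more heterogeneity than (2.2) allows. Theorem 2 gives no information when the skewness vanishes, as in the β-model at $\alpha=0$. It also leaves open whether a nonlinear transformation of the coordinates can restore joint normality for larger $k$.

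## Appendix A: Proof of Proposition 1

Write $P_\tau g(x)=\mathbb Eg(x+\tau N)$. Let $d_{\rm K}$ and $d_{\rm TV}$ be the Kolmogorov and total variation distances. We use four standard facts.

**(G1)** If $g$ is bounded or Lipschitz and $r\ge1$, then $\|\nabla^rP_\tau g(x)\|\le\sqrt{r!}\,\tau^{-r}\{\operatorname{Var}g(x+\tau N)\}^{1/2}$. This is Bessel's inequality for Hermite polynomials.

**(G2)** If $g$ is $A$-Lipschitz, then $\operatorname{Var}g(N)\le A^2$ and $\mathbb P(|g(N)-\mathbb Eg(N)|\ge t)\le2e^{-t^2/(2A^2)}$.

**(G3)** $d_{\rm TV}(\Sigma^{1/2}N,N)\le C\|\Sigma-I\|$.

**(G4)** The integral of the standard normal density over the boundary of a convex set is at most $4k^{1/4}$ (Ball (1993)).

Let $\mathcal S$ be the class of finite maxima $s(x)=\max_j(\langle u_j,x\rangle-h_j)$ with $|u_j|=1$. Write $\nabla s(x)$ for the first maximizing $u_j$, so that $s(y)\ge s(x)+\langle\nabla s(x),y-x\rangle$ for all $x,y$.

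Convex Borel sets can be approximated in measure from inside by compact convex sets, and these from outside by polytopes. Together with (G4) and the coarea formula, this gives
$$\rho(X,N)=\sup_{s\in\mathcal S}d_{\rm K}(s(X),s(N)),\qquad s(N)\text{ has a density at most }4k^{1/4}. \tag{A.1}$$

**Lemma A.1.** *Let $s\in\mathcal S$ and $0<\delta\le k^{-1/4}$. There are smooth functions $s_-\le s\le s_+$ such that*
$$\|\nabla^rs_\pm\|\le C\delta^{1-r}\quad(1\le r\le6),\qquad d_{\rm K}(s_\pm(N),s(N))\le Ck^{1/4}\delta .$$

*Proof.* Put $\eta=k^{1/4}\delta\le1$ and $\lambda=(1+\delta^2)^{-1}$. Let $N'$ be an independent copy of $N$, and let $y=\lambda(x+\delta N')$. Define
$$S_+=s(x+\delta N'),\qquad S_-=2s\Big(\frac{x+y}2\Big)-s(y),\qquad s_\pm(x)=\mathbb ES_\pm .$$
Convexity gives $s_+\ge s$ and $S_-\le s(x)$. We have $s_+=P_\delta s$ and $s_-(x)=2P_{\lambda\delta/2}s((1+\lambda)x/2)-P_{\lambda\delta}s(\lambda x)$. The derivative bounds thus follow from (G1) and (G2).

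Now take $x=N$. We claim that, for every $t$,
$$\mathbb P(s(N)\le t<S_+)\le C\eta,\qquad\mathbb P(S_-\le t<s(N))\le C\eta. \tag{A.2}$$

For the first bound, $S_+\ge s(N)+\delta g$, where $g=\langle\nabla s(N),N'\rangle$ is standard normal and independent of $N$. Hence $\mathbb P(S_+\le t<s(N))\le4\eta$ by (A.1). This probability differs from $\mathbb P(s(N)\le t<S_+)$ by at most $d_{\rm K}(S_+,s(N))$, which is at most $C\sqrt k\delta^2\le C\eta$ by (G3).

For the second bound, $y$ has covariance $\lambda I$, and $N-y$ is independent of $y$ with covariance $(1-\lambda)I$. Therefore
$$S_-\ge s(y)+\langle\nabla s(y),N-y\rangle\ge s(y)-\delta|g'|,$$
where $g'$ is standard normal and independent of $y$. By (G3) and (A.1), $\mathbb P(S_-\le t)\le\mathbb P(s(N)\le t)+C\eta$. Since $S_-\le s(N)$, this proves (A.2).

Both $S_\pm$ are $2\delta$-Lipschitz in $N'$. So, given $N$, we have $|S_\pm-s_\pm(N)|\le3\delta$ with probability at least $1/2$. It follows from (A.2) that
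$$\mathbb P(s(N)\le t-3\delta,\ s_+(N)>t)\le C\eta,\qquad \mathbb P(s_-(N)\le t,\ s(N)>t+3\delta)\le C\eta .$$
Combining these bounds with (A.1) and $s_-\le s\le s_+$ completes the proof. ∎

The next proof uses three known devices. The self-bounding argument is in the tradition of Götze (1991) and Bentkus (2003). Hilbert–Schmidt estimates are used as in Fang and Koike (2020). Comparison with a sum that has the same third moments and a Gaussian component appears in Zhilova (2020) and Deng and Zhang (2020).

**Lemma A.2.** *Let $W=\sum_e\xi_e$ be a finite sum of independent centered vectors with $\operatorname{Cov}(W)=I$ and $\mathbb E|\xi_e|^8\le\varepsilon^6\mathbb E|\xi_e|^2$. For every $A\ge1$ there is $\Lambda\ge1$, depending only on $A$, with the following property. If $\delta\ge\Lambda\varepsilon k^{1/4}$ and a smooth function $f$ satisfies*
$$\|\nabla^rf\|\le A\delta^{1-r}\quad(1\le r\le6),\qquad\sup_z\mathbb P(z\le f(N)\le z+\delta)\le\eta,$$
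*then $d_{\rm K}(f(W),f(N))\le C(\eta+\varepsilon\sqrt k)$.*

*Proof.* We may assume $\varepsilon\sqrt k\le1$. Hölder's inequality gives $\mathbb E|\xi_e|^r\le\varepsilon^{r-2}\mathbb E|\xi_e|^2$ for $2\le r\le8$, and $\mathbb E|\xi_e|^2\le\varepsilon^2$. Also $\sum_e\mathbb E|\xi_e|^2=k$.

Put $\Xi_{e,r}=\mathbb E\xi_e^{\otimes r}$. Since $\operatorname{Cov}(W)=I$, Bessel's inequality gives $\|\sum_e\mathbb E(\xi_e\otimes B_e)\|^2\le\sum_e\mathbb E\|B_e\|^2$ for random tensors $B_e$. Thus, for $r=3,4,5$,
$$\Big\|\sum_e\Xi_{e,r}\Big\|\le\sqrt k\,\varepsilon^{r-2},\qquad\Big\|\sum_e\Xi_{e,2}\otimes\Xi_{e,r-2}\Big\|\le\sqrt k\,\varepsilon^{r-2}. \tag{A.3}$$

*Step 1: interpolation.* Let $\pi_0$ be the point mass at $1$ and $\pi_2$ the point mass at $0$. Let $\pi_1$ put mass $7/8$ at $0$ and $1/8$ at $2$. Define $\pi_t$ on $[0,2]$ by linear interpolation. With independent $\zeta_e\sim\pi_t$ and an independent $N$, put
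$$W_t=\sum_e\zeta_e\xi_e+\sqrt{t/2}\,N.$$
Then $W_0=W$, $W_2=N$ and $\mathbb E\zeta_e^2=1-t/2$. For $t\le1$ we also have $\mathbb E\zeta_e^3=1$.

Let $\Delta=\sup_td_{\rm K}(f(W_t),f(N))$ and $p=\eta+2\Delta$. Every interval of length $\ell$ contains $f(W_t)$ with probability at most $p(1+\ell/\delta)$.

Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $z\in\mathbb R$, put $h=\chi((f-z)/\delta)$. By the chain rule,
$$\|\nabla^rh\|\le C_A\delta^{-r}\mathbf 1\{z\le f\le z+\delta\}\qquad(1\le r\le6). \tag{A.4}$$
For fixed $t$, define $g_e(y)=\mathbb Eh(W_t-\zeta_e\xi_e+y)$ and $g(y)=\mathbb Eh(W_t+y)$. Note that $g(y)=\mathbb Eg_e(y+\zeta_e\xi_e)$.

*Step 2: derivative bounds.* Let $\tau=\max(\delta,\sqrt{t/2})$. We claim that
$$\|\nabla^rg_e(y)\|\le C_A\tau^{-r}p_y,\qquad p_y=p\,\frac\tau\delta\Big(1+\frac{|y|}\delta\Big),\qquad1\le r\le6. \tag{A.5}$$

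Put $W'=W_t-\zeta_e\xi_e+y$. The event $|\zeta_e\xi_e|\le2\delta$ is independent of $W'$ and has probability at least $3/4$. On it, $|f(W')-f(W_t)|\le A(2\delta+|y|)$. Hence an interval of length $O_A(\tau)$ contains $f(W')$ with probability $O_A(p_y)$. If $\tau=\delta$, then (A.5) follows from (A.4).

Otherwise, write $W'=U+\tau N$ with $U$ independent of $N$. Then $\nabla^rg_e(y)=\mathbb E\nabla^rP_\tau h(U)$. For $j\ge0$, consider the events
$$E_j=\{j\tau\le|P_\tau f(U)-z|<(j+1)\tau\}.$$
Given $U$, the variable $f(W')$ is within $2A\tau$ of $P_\tau f(U)$ with probability at least $3/4$. So $\mathbb P(E_j)\le C_Ap_y$. On $E_j$ with $j\ge1$, (G2) bounds the conditional variance of $h(W')$ by $2e^{-(j-1)^2/(2A^2)}$. On $E_0$ that variance is at most $1$. Applying (G1) and summing over $j$ proves (A.5).

Averaging (A.5) over $y=\zeta_e\xi_e$ also gives $\|\nabla^rg(0)\|\le C_Ap\,\delta^{-1}\tau^{1-r}$.

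*Step 3: $0<t<1$.* Differentiating the mixing weights and the Gaussian variance, we get
$$\frac d{dt}\mathbb Eh(W_t)=\sum_e\mathbb E\Big\{\tfrac78g_e(0)+\tfrac18g_e(2\xi_e)-g_e(\xi_e)+\tfrac14\langle\Xi_{e,2},\nabla^2g_e(\zeta_e\xi_e)\rangle\Big\}.$$
Expand about $0$. The terms of order at most three cancel. Those of order four and five are $\langle B_{e,r},\nabla^rg_e(0)\rangle$, where
$$B_{e,4}=\tfrac1{24}\Xi_{e,4}+\tfrac18(1-\tfrac t2)\,\Xi_{e,2}\otimes\Xi_{e,2},\qquad B_{e,5}=\tfrac1{40}\Xi_{e,5}+\tfrac1{24}\Xi_{e,2}\otimes\Xi_{e,3}.$$
Put $D=C_Ap\,\delta^{-1}\tau^{-5}$. By (A.5) with $r=6$ and $\varepsilon\le\delta$, the remainder for the index $e$ is $O(D\varepsilon^4\mathbb E|\xi_e|^2)$.

The same bound covers the replacement of $\nabla^rg_e(0)$ by $\nabla^rg(0)$. Indeed, $\|B_{e,r}\|\le\varepsilon^{r-2}\mathbb E|\xi_e|^2$, and Taylor's formula gives $\|\nabla^rg(0)-\nabla^rg_e(0)\|=O(D\varepsilon^{6-r})$ for $r=4,5$. For $r=4$ this uses $\mathbb E\xi_e=0$.

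Summing over $e$ and using (A.3) and $\tau\ge\varepsilon k^{1/4}$, we obtain
$$\Big|\frac d{dt}\mathbb Eh(W_t)\Big|\le\frac{C_Ap}\delta\Big(\frac{\sqrt k\varepsilon^2}{\tau^3}+\frac{\sqrt k\varepsilon^3}{\tau^4}+\frac{k\varepsilon^4}{\tau^5}\Big)\le\frac{C_Ap\sqrt k\,\varepsilon^2}{\delta\tau^3}.$$
Since $\int_0^1\tau^{-3}dt\le6/\delta$, the integral over $(0,1)$ is at most $C_Ap/\Lambda^2$. Choose $\Lambda$ so that this is at most $p/4$.

*Step 4: $1<t<2$.* The Gaussian component now has variance at least $1/2$. So (G1) bounds the first four derivatives of $g_e$ and $g$ by an absolute constant. The second-order terms cancel again, and
$$\begin{aligned}\frac d{dt}\mathbb Eh(W_t)&=\sum_e\mathbb E\Big\{\tfrac18g_e(0)-\tfrac18g_e(2\xi_e)+\tfrac14\langle\Xi_{e,2},\nabla^2g_e(\zeta_e\xi_e)\rangle\Big\}\\&=-\tfrac16\Big\langle\sum_e\Xi_{e,3},\nabla^3g(0)\Big\rangle+O(k\varepsilon^2)=O(\varepsilon\sqrt k).\end{aligned}$$

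Thus $|\mathbb Eh(W_t)-\mathbb Eh(N)|\le p/4+C\varepsilon\sqrt k$ for all $t$ and $z$. Since $\mathbf 1\{f\le z\}\le h\le\mathbf 1\{f\le z+\delta\}$, it follows that
$$\Delta\le\eta+\tfrac14(\eta+2\Delta)+C\varepsilon\sqrt k .$$
Solving for $\Delta$ proves the lemma. ∎

*Proof of Proposition 1.* We may assume that $\varepsilon\sqrt k$ is below a small absolute constant. Fix a smooth, compactly supported $\psi$ with $\psi(y)=y^2$ near $0$ and $|\psi'|\le1/2$. Define the coordinatewise map $T$ by
$$T_i(y)=y+\omega_i+q_i^{-1}\psi(q_iy), \tag{A.6}$$
where the last term is zero if $q_i=0$. Chebyshev's inequality gives $\mathbb P(Y\ne T(L))\le Ck\varepsilon^2$.

Put $w(y)=T_i(y)-y$. The Kullback–Leibler divergence of $T_i(N_i)$ from $N_i$ is
$$\mathbb E\{N_iw+\tfrac12w^2-\log(1+w')\}=\mathbb E\{\tfrac12w^2+w'-\log(1+w')\}\le C\varepsilon^2,$$
with $w$ and $w'$ evaluated at $N_i$. Let $\Sigma=\operatorname{Cov}(L)$. Pinsker's inequality and (G3) give
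$$d_{\rm TV}(T(\Sigma^{1/2}N),N)\le C\varepsilon\sqrt k. \tag{A.7}$$

Next, for a smooth $g$ and $r\le7$,
$$\|\nabla^r(g\circ T)\|\le C\max_{1\le j\le r}\sup\|\nabla^jg\|. \tag{A.8}$$
To see this, note that the chain rule has one term for each partition of the $r$ indices. Since $T$ acts coordinatewise, the term for a partition into $j$ blocks vanishes unless the indices agree within each block. Its nonzero entries are the entries of $\nabla^jg$, each used once, multiplied by bounded factors.

Given $s\in\mathcal S$, put $f_\pm=s_\pm\circ T\circ\Sigma^{1/2}$. By Lemma A.1 and (A.8), these functions satisfy the derivative condition of Lemma A.2 with an absolute $A$. The sum $W=\Sigma^{-1/2}L$ satisfies its moment condition with $2\varepsilon$ in place of $\varepsilon$.

Take $\delta=2\Lambda\varepsilon k^{1/4}$, which is at most $k^{-1/4}$. By Lemma A.1 and (A.7), $d_{\rm K}(f_\pm(N),s(N))\le C\varepsilon\sqrt k$. By (A.1), we may then take $\eta=C\varepsilon\sqrt k$ in Lemma A.2. Hence $d_{\rm K}(f_\pm(W),s(N))\le C\varepsilon\sqrt k$. Since $f_-(W)\le s(T(L))\le f_+(W)$, the proposition follows from (A.1). ∎

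## Appendix B: Proof of Theorem 1

Write $\varepsilon=\varepsilon_n$ and $b=M/m$, and take $c_0\le1$. From (H1), (2.1) and $\kappa^2\ge M$,
$$\frac{b^3}n\le\varepsilon^2\le1,\qquad J_{ii}\sigma_i^2\le\nu,\qquad\kappa\sigma_i\le\frac{C\varepsilon}b,\qquad\frac\kappa{\sqrt{v_{ii}}}\le\frac{C\varepsilon}{b\nu},\qquad M\sigma_i^2\le\frac{Cb\nu}n. \tag{B.1}$$

The first inequality of the next lemma is due to Hillar, Lin, and Wibisono (2012), who found the sharp constant. The second is a diagonal approximation of the kind used by Yan and Xu (2013). We include a short proof.

**Lemma B.1.** *We have $\|J^{-1}\|_\infty\le C/(nm)$ and $|J_{ii}(J^{-1})_{ij}-\mathbf 1\{i=j\}|\le Cb/n$.*

*Proof.* We have $z^\top Jx=\sum_{j<l}J_{jl}(x_j+x_l)(z_j+z_l)$, so $J$ is positive definite. Let $\|Jx\|_\infty\le1$. After relabelling and a change of sign, $x_1=\|x\|_\infty$, and we may suppose $x_1\ge4/\{(n-1)m\}$.

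The numbers $x_1+x_j$, $j>1$, are nonnegative and sum to at most $1/m$. So at least $(n-1)/2$ indices have $x_j\le-x_1/2$. Take $z_j=\operatorname{sgn}x_j$. Every term of $z^\top Jx$ is nonnegative, and each pair of these indices contributes at least $2mx_1$. Hence $n\ge mx_1(n-1)(n-3)/4$, which gives the first inequality.

The second follows from $J_{ii}(J^{-1})_{ij}-\mathbf 1\{i=j\}=-\sum_{l\ne i}J_{il}(J^{-1})_{lj}$ and symmetry. ∎

**The linear term.** We index edge quantities by $e=\{j,l\}$, so that $v_e=v_{jl}$, $J_e=J_{jl}$, and so on. Define $u_e\in\mathbb R^n$ and $L$ by
$$u_{e,i}=\sigma_i^{-1}\{(J^{-1})_{ij}+(J^{-1})_{il}\},\qquad L=\sum_e\bar a_eu_e .$$
By Lemma B.1 and (B.1),
$$u_{e,i}=v_{ii}^{-1/2}\big(\mathbf 1\{i\in e\}+O(b/n)\big),\qquad\kappa|u_e|\le C\varepsilon. \tag{B.2}$$
Multiplying out (B.2) gives, for all $i$ and $i'$,
$$\sum_ev_e\Big|u_{e,i}u_{e,i'}-\frac{\mathbf 1\{i=i'\in e\}}{v_{ii}}\Big|\le C\,\frac{b+b^{3/2}+b^3}n\le C\varepsilon^2. \tag{B.3}$$
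In particular, with $\Sigma=\operatorname{Cov}(L)$, every entry of $\Sigma-I$ is $O(\varepsilon^2)$. Also, for nonnegative $t_1,\dots,t_n$, (B.1) and (B.2) give
$$\kappa\sum_{e=\{j,l\}}|u_{e,i}|J_e(\sigma_j^2t_j+\sigma_l^2t_l)\le C\varepsilon\Big(t_i+\frac1n\sum_jt_j\Big). \tag{B.4}$$

By (H3) and Bernstein's inequality, $\mathbb P(|L_i|>t)\le2\exp\{-ct^2/(1+\varepsilon t)\}$. Hence $\mathbb EL_i^8\le C$. Moreover, for an absolute $C_1\ge1$, the event
$$\mathcal E=\{\|L\|_\infty\le C_1\sqrt{\log n}\}$$
has probability at least $1-1/n$.

Define $w_i=1+|L_i|+(n^{-1}\sum_jL_j^4)^{1/4}$. Then $\mathbb Ew_i^8\le C$, and $n^{-1}\sum_jw_j^r\le Cw_i^r$ for every $i$ and $1\le r\le4$. On $\mathcal E$ we have $\varepsilon w_i\le3C_1c_0$, which can be made as small as needed by the choice of $c_0$.

**Proof of part (1).** For $z\in\mathbb R^n$, put
$$z_{[e]}=\sigma_jz_j+\sigma_lz_l,\qquad H_e(z)=\mu(\theta_e+z_{[e]})-\mu(\theta_e)-J_ez_{[e]}.$$
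The vector $(\alpha_i+\sigma_iz_i)_i$ solves the moment equations if and only if
$$z=L-\sum_eH_e(z)u_e. \tag{B.5}$$

Work on $\mathcal E$, in the box $|z_i|\le2w_i$. There $\kappa|z_{[e]}|\le1$, so $|H_e(z)|\le\kappa J_ez_{[e]}^2/2$. By (B.4), the $i$th coordinate of the sum in (B.5) is at most $C\varepsilon w_i^2\le w_i$ in absolute value. The right side of (B.5) therefore maps the box continuously into itself. By Brouwer's theorem, $\widehat\alpha$ exists on $\mathcal E$, and
$$|Z_i|\le2w_i,\qquad|Z_i-L_i|\le C\varepsilon w_i^2. \tag{B.6}$$
This proves part (1). ∎

**Lemma B.2.** *Let $q_i=-\frac12v_{ii}^{1/2}J_{ii}^{-2}\sum_{j\ne i}\mu''(\theta_{ij})$. There are constants $\omega_i$ such that*
$$Z_i=L_i+\omega_i+q_iL_i^2+R_i,\qquad|\omega_i|+|q_i|\le C\varepsilon,\qquad\mathbb E(R_i^2\mathbf 1_{\mathcal E})\le C\varepsilon^4.$$
*Under* (H4), *the same holds for $\widehat Z_i$, with other constants $\omega_i$ and $q_i$.*

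*Proof.* On $\mathcal E$, condition (H2), (B.1) and (B.6) give
$$\begin{aligned}\big|H_e(Z)-\tfrac12\mu''(\theta_e)L_{[e]}^2\big|&\le\kappa J_e\big|Z_{[e]}^2-L_{[e]}^2\big|+\kappa^2J_e|Z_{[e]}|^3\\&\le C\varepsilon\kappa J_e(\sigma_j^2w_j^4+\sigma_l^2w_l^4).\end{aligned}$$
By (B.4) and (B.5),
$$Z_i=L_i-\frac12\sum_eu_{e,i}\,\mu''(\theta_e)L_{[e]}^2+O(\varepsilon^2w_i^4).$$

Write the quadratic term, with its sign, as $q_iL_i^2+L^\top AL$, where $A=A^{(i)}$ is symmetric and deterministic. Here $q_i$ is the contribution of the indicator in (B.2) to the coefficient of $L_i^2$, and $|q_i|\le C\varepsilon$ by (B.1). We have
$$\sum_{j,l}|A_{jl}|\le C\varepsilon,\qquad\max_{j,l}|A_{jl}|\le C\varepsilon/n. \tag{B.7}$$
The first bound follows from (B.4) with $t_j=1$. For the second, (B.1) shows that a single edge contributes $O(\varepsilon/n)$ to any entry, and an off-diagonal entry involves only one edge. A diagonal entry $A_{jj}$ receives the indicator part of (B.2) from at most one edge. The $O(b/n)$ parts add at most $C\kappa v_{ii}^{-1/2}(b/n)J_{jj}\sigma_j^2=O(\varepsilon/n)$ to it.

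Put $\omega_i=\mathbb E(L^\top AL)$, which is $O(\varepsilon)$. By independence, (H3) and (B.2),
$$\begin{aligned}\operatorname{Var}(L^\top AL)&\le2\operatorname{tr}(A\Sigma A\Sigma)+\sum_e\mathbb E\bar a_e^4\,(u_e^\top Au_e)^2\\&\le2\operatorname{tr}(A\Sigma A\Sigma)+C\varepsilon^2\operatorname{tr}(A\Sigma A).\end{aligned}$$
Let $D=\Sigma-I$. Its entries are $O(\varepsilon^2)$, so its operator norm is $O(n\varepsilon^2)$. By (B.7),
$$\|A\|^2\le C\varepsilon^2/n\le C\varepsilon^4,\qquad|\operatorname{tr}(ADA)|\le C\varepsilon^4,\qquad|\operatorname{tr}(ADAD)|\le C\varepsilon^6 .$$
Thus $\operatorname{Var}(L^\top AL)\le C\varepsilon^4$, which proves the expansion of $Z_i$.

For $\widehat Z_i$, let hats denote evaluation at $\widehat\alpha$. On $\mathcal E$, (H2), (B.1), (B.6) and $J_{ij}/J_{ii}\le Cb/n$ for $j\ne i$ give
$$\frac{\widehat J_{ii}}{J_{ii}}=1+\frac1{J_{ii}}\sum_{e\ni i}\mu''(\theta_e)L_{[e]}+O(\varepsilon^2w_i^2).$$
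In the linear term, $L_i$ has coefficient $O(\varepsilon)$ and each other $L_j$ has coefficient $O(\varepsilon/n)$. By (H4), $\widehat v_{ii}/v_{ii}$ has an expansion of the same kind. Both ratios are $1+O(\varepsilon w_i)$ and hence lie in $[1/2,2]$. Therefore
$$\widehat Z_i=Z_i+L_i\sum_jg_{ij}L_j+O(\varepsilon^2w_i^3),$$
with deterministic $g_{ii}=O(\varepsilon)$ and $g_{ij}=O(\varepsilon/n)$ for $j\ne i$. Add $g_{ii}$ to $q_i$, and absorb the other quadratic terms into $A$. This preserves (B.7), so the same argument applies. ∎

**Proof of parts (2) and (3).** We may assume $\varepsilon\sqrt k\le1$. Let $\xi_e=\bar a_e(u_e)_K$. By (H3), (B.2) and (B.3),
$$\mathbb E|\xi_e|^8\le(C\varepsilon)^6\,\mathbb E|\xi_e|^2,\qquad\|\operatorname{Cov}(L_K)-I\|\le Ck\varepsilon^2. \tag{B.8}$$
Proposition 1, with $C\varepsilon$ in place of $\varepsilon$, gives $\rho(Z_K-R_K,N)\le C\varepsilon\sqrt k$.

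Every $s\in\mathcal S$ is $1$-Lipschitz. So (A.1) and Lemma B.2 give, for $t>0$,
$$\rho(Z_K,N)\le C\varepsilon\sqrt k+4k^{1/4}t+\mathbb P(|R_K|>t)\le C\varepsilon\sqrt k+4k^{1/4}t+\frac1n+\frac{Ck\varepsilon^4}{t^2}.$$
Taking $t=\varepsilon k^{1/4}$ proves part (2). Part (3) follows in the same way from the expansion of $\widehat Z$. ∎

## Appendix C: Proof of Theorem 2

We keep the notation of Appendix B and put $x=\varepsilon\sqrt k$. Since $|\gamma_i|\le C\varepsilon$, inequality (2.5) is trivial for $x>1$. So assume $x\le1$. Let $\mathbf t=(\omega_i+q_i)_{i\in K}$.

**Lemma C.1.** *Let $h:\mathbb R^k\to[0,1]$ be smooth, with $\|\nabla^rh\|=O(1)$ for $1\le r\le7$. Then*
$$\mathbb Eh(Z_K-\mathbf t)=\mathbb Eh(N)+\frac16\sum_{i\in K}\gamma_i\,\mathbb E\partial_i^3h(N)+O(x^2).$$

*Proof.* Let $T$ be the map (A.6) with $-q_i$ in place of $\omega_i$, and let $g=h\circ T$. By (A.8), the first seven derivatives of $g$ are $O(1)$. By Lemma B.2 and Chebyshev's inequality,
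$$\mathbb Eh(Z_K-\mathbf t)=\mathbb Eg(L_K)+O(x^2).$$

Let $\Xi=\sum_e\mathbb E\xi_e^{\otimes3}$. Let $\Xi^0$ be the diagonal tensor with entries $v_{ii}^{-3/2}\sum_{j\ne i}\mathbb E\bar a_{ij}^3$. By (B.2), (B.3) and $|\mathbb E\bar a_e^3|\le3\kappa v_e$, every entry of $\Xi-\Xi^0$ is $O(\varepsilon^3)$. Hence $\|\Xi-\Xi^0\|=O(x^3)$ and $\|\Xi\|=O(x)$.

Put $X_s=\sqrt sL_K+\sqrt{1-s}\,N$, with $N$ independent of $L$. For $0<s<1$,
$$\frac d{ds}\mathbb Eg(X_s)=\frac1{2\sqrt s}\sum_e\mathbb E\langle\xi_e,\nabla g(X_s)\rangle-\frac12\mathbb E\operatorname{tr}\nabla^2g(X_s).$$
Expand the $e$th term about $X_s-\sqrt s\,\xi_e$, and then move the resulting second and third derivatives back to $X_s$. Since $\mathbb E\xi_e=0$, the total error is $O(\sum_e\mathbb E|\xi_e|^4)=O(x^2)$. By (B.8), the second-order terms cancel up to $O(x^2)$. So
$$\frac d{ds}\mathbb Eg(X_s)=\frac{\sqrt s}4\langle\Xi,\mathbb E\nabla^3g(X_s)\rangle+O(x^2). \tag{C.1}$$

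Formula (C.1) uses only four derivatives, so it applies also to the function $x^{-1}\langle\Xi,\nabla^3g\rangle$. The expectation of that function therefore changes by $O(x)$ along the path. Integrating (C.1) now gives
$$\mathbb Eg(L_K)=\mathbb Eg(N)+\tfrac16\langle\Xi,\mathbb E\nabla^3g(N)\rangle+O(x^2).$$

Since $\mathbb E|T(N)-N|^2=O(x^2)$, (G1) gives $\|\mathbb E\nabla^3(g-h)(N)\|=O(x)$. We may thus replace $g$ by $h$, and $\Xi$ by $\Xi^0$, in the third-order term.

Finally, remove the truncation in $T(N)$, at a cost $O(x^2)$. Taylor's formula and Gaussian integration by parts give
$$\mathbb Eg(N)-\mathbb Eh(N)=\sum_iq_i\,\mathbb E\{(N_i^2-1)\partial_ih(N)\}+O(x^2)=\sum_iq_i\,\mathbb E\partial_i^3h(N)+O(x^2).$$
Since $\gamma_i=\Xi^0_{iii}+6q_i$, the lemma follows. ∎

*Proof of Theorem 2.* Let $\mathbf g=\mathbb EG$ and $\rho=\rho(Z_K,G)$, and assume $\gamma_K\ne0$. If $F$ is convex, then $\Phi\circ F$ has convex sublevel sets, so
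$$|\mathbb E\Phi(F(Z_K))-\mathbb E\Phi(F(G))|\le\rho. \tag{C.2}$$
Let $\lambda\in(0,1]$ be chosen later. The constants below do not depend on it.

We first locate the mean of $G$. Write $\mathbf g-\mathbf t=\ell u$, with $\ell\ge0$ and $|u|=1$. Lemma C.1, applied to $y\mapsto\Phi(\lambda\langle u,y\rangle-\lambda\ell)$, gives
$$\mathbb E\Phi(\lambda\langle u,Z_K-\mathbf g\rangle)=\Phi\Big(\frac{-\lambda\ell}{\sqrt{1+\lambda^2}}\Big)+O(\lambda^3|\gamma_K|+x^2).$$
The corresponding expectation for $G$ is $1/2$. By (C.2),
$$\min(1,\lambda\ell)\le C(\rho+x^2+\lambda^3|\gamma_K|). \tag{C.3}$$

We next detect the asymmetry of $Z_K$. The function $\phi(y)=\int_{-\infty}^y\Phi(s-1)\,ds$ is convex and $1$-Lipschitz, and each of its derivatives is bounded. Also $\mathbb E\phi'''(N_1)=\mathbb E\{N_1\Phi'(N_1-1)\}>0$. Define
$$S(y)=\sum_{i\in K}\frac{|\gamma_i|}{|\gamma_K|}\big\{\phi(y_i\operatorname{sgn}\gamma_i)-\mathbb E\phi(N_1)\big\},\qquad h=\Phi(\lambda S).$$
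Then $S$ is convex and $1$-Lipschitz, $\|\nabla^rS\|=O(1)$ for $1\le r\le7$, and $\mathbb ES(N)^2\le1$. The chain rule gives
$$\sum_{i\in K}\gamma_i\,\mathbb E\partial_i^3h(N)=\lambda|\gamma_K|\big\{\Phi'(0)\,\mathbb E\phi'''(N_1)+O(\lambda)\big\}.$$
Applying Lemma C.1 to $h(y)$ and to $h(-y)$, we get
$$\mathbb Eh(Z_K-\mathbf t)-\mathbb Eh(\mathbf t-Z_K)\ge(c\lambda-C\lambda^2)|\gamma_K|-Cx^2. \tag{C.4}$$

The vectors $G-\mathbf g$ and $\mathbf g-G$ have the same law. So (C.2) gives $|\mathbb Eh(Z_K-\mathbf g)-\mathbb Eh(\mathbf g-Z_K)|\le2\rho$. Since $h$ is $\lambda$-Lipschitz with values in $[0,1]$, the left side of (C.4) is at most $2\rho+2\min(1,\lambda\ell)$. Combining this with (C.3) yields
$$(c\lambda-C\lambda^2)|\gamma_K|\le C(\rho+x^2).$$
A small absolute $\lambda$ now proves (2.5).

For (2.6), let $x_0=ca/(2C)$, with the constants of (2.5). By (2.2), $\varepsilon\le x_0$ once $n\ge n_0(a)$. Choose $K'\subset K$ of size $k'=\min(k,\lfloor x_0^2/\varepsilon^2\rfloor)$. Coordinate projections preserve Gaussianity and do not increase the convex distance. Hence (2.5) for $K'$ gives
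$$\inf_G\rho(Z_K,G)\ge\tfrac12ca\,\varepsilon\sqrt{k'}\ge c_a\min\{1,\varepsilon\sqrt k\}.$$
The upper bound in (2.6) follows from Theorem 1. ∎
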